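\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\x}{\nabla_x}
\newcommand{\xx}{\nabla_{xx}}
\newcommand{\xt}{\nabla_{xt}}
\newcommand{\st}{^{\star}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{Dynamical Systems for Time-Varying Constrained Convex Optimization:
A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimizer of a time-varying (TV) convex problem is a trajectory that has to be tracked. Raveendran, Mahindrakar and Vaidya proposed a projected primal-dual system for this task, and their main theorem asserts that the optimizer trajectory is locally asymptotically stable. First, we show that the theorem is false as stated: for a scalar quadratic problem satisfying all their assumptions, solutions starting arbitrarily near the optimizer diverge. Next, we correct the system and prove the intended conclusion from one differential identity and one convexity inequality. The active constraint gradients must be independent at every time, instead of almost every time, but strict complementarity and the nonorthogonality assumption are not needed. Finally, we recover their fixed-time settling bound for the corrected system.
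\end{abstract}

\section{Introduction}
In many applications of optimization, the objective and the constraints keep changing while the solution is being computed. The minimizers and their Lagrange multipliers then form a trajectory, and one looks for a dynamical system whose state approaches it. A survey is given in \cite{Survey}.

Primal-dual gradient flows that ignore the time derivatives of the data track this trajectory up to an error that depends on its speed \cite{Davydov,Vaquero}. Prediction-correction methods use these derivatives to remove the error. Fazlyab et al.\ \cite{Fazlyab} make the gradient of the Lagrangian decay exponentially for equality constraints, and treat inequalities with a logarithmic barrier and a decaying slack. Raveendran, Mahindrakar and Vaidya \cite{RMV} instead keep the multipliers as states and project their dynamics. Their main result, \cite[Theorem 1]{RMV}, asserts local asymptotic stability of the primal-dual optimizer trajectory. All references to \cite{RMV} are to its arXiv version.

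For static problems, it is classical to drive all the Karush-Kuhn-Tucker (KKT) residuals to zero together. Kojima, Megiddo and Noma \cite{KMN} follow the path on which the infeasibility and the complementarity products shrink by a common factor. Related residual dynamics appear in \cite{Luo,Zenati}.

This paper makes two contributions. The first is a counterexample to \cite[Theorem 1]{RMV}; we know of no earlier one. \emph{That theorem therefore has no proof as stated, and we prove a corrected statement.} The second contribution is this statement, Theorem \ref{main}, with its short proof. We change the coefficient of the complementarity correction, make the slack a state that bounds the constraint violation, and delete the augmented term. The conclusion is the one claimed in \cite{RMV}, for both primal and dual variables, together with convergence from every interior initial state. With a suitable state-dependent gain, no bound uniform in time is needed beyond strong convexity. With a constant gain we assume such bounds, and show that they cannot simply be omitted.

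The stability proof uses no Schur complement, no explicit inverse and no case analysis of a projection. Its ingredients are known. The proportional decay of the residuals is the idea of \cite{KMN}, and the prediction term and the decaying slack are as in \cite{Fazlyab,RMV}. The convexity inequality is the monotonicity of the saddle operator \cite{Rockafellar}, and the primal estimate drawn from it is a variant of \cite[Lemma 1]{Fazlyab}. Rescaling a flow to obtain fixed-time convergence is studied in \cite{Ozaslan}. Our observation is that a small change turns the system of \cite{RMV} into a TV version of the path of \cite{KMN}.

\section{Notations and Math Preliminaries}
\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $B(x,1)$ for the open unit ball about $x$, and $\one$ for the vector of ones. Vector inequalities are componentwise. For constraints $g_1,\dots,g_m$, let $G=(g_1,\dots,g_m)^\top$ and $G_d=\operatorname{diag}(G)$, and let $\x G\in\R^{n\times m}$ have columns $\x g_i$. The partial time derivatives of a function and of its gradient are denoted by $\nabla_t$ and $\xt$. The $i$th entry of $[p]_\lambda^+$ is $p_i$ if $\lambda_i>0$, and $\max\{0,p_i\}$ if $\lambda_i=0$.

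\subsection{Solutions and stability}
A solution of a dynamical system is a locally absolutely continuous curve that satisfies the differential equations almost everywhere and the state constraints everywhere.

\begin{definition}
A solution $z\st$ is locally asymptotically stable if, for all $t_0\ge0$ and $\epsilon>0$, there is $\delta>0$ with the following property. From each admissible state within $\delta$ of $z\st(t_0)$ there is a solution on $[t_0,\infty)$, and along every such solution $\|z(t)-z\st(t)\|$ stays below $\epsilon$ and tends to zero.
\end{definition}

\section{Problem Statement}
For $t\ge0$, consider the problem
\begin{equation}\label{problem}
\min_{x\in\R^n} f(x,t)\quad\text{s.t.}\quad g_i(x,t)\le0,\quad i=1,\dots,m,
\end{equation}
with Lagrangian $L(x,\lambda,t)=f(x,t)+\lambda^\top G(x,t)$.

\begin{assumption}\label{convex}
The maps $g_i$, $\x g_i$ and $\x f$ are continuously differentiable in $(x,t)$. Each $g_i$ is convex in $x$, and $\xx f\succcurlyeq\mu I_n$ for some $\mu>0$.
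\end{assumption}

\begin{assumption}\label{licq}
For every $t\ge0$, problem \eqref{problem} is feasible, and the gradients of the active constraints at its minimizer $x\st(t)$ are linearly independent.
\end{assumption}

The smoothness in Assumption \ref{convex} only says that the derivatives occurring in the dynamics are continuous. For comparison, the assumptions of \cite{RMV} are:
\begin{itemize}
\item[(A1)] $f$ is $C^2$ and strongly convex, and each $g_i$ is convex;
\item[(A2)] Slater's condition holds;
\item[(A3)] strict complementarity holds;
\item[(A4)] at most $n$ constraints are active, and their gradients are independent for almost all $t$;
\item[(A5)] some $\x g_i$ is not orthogonal to $\x f$;
\item[(A6)] $\xx L$ is uniformly bounded.
\end{itemize}
Theorem 1 of \cite{RMV} lists (A1), (A2), (A4) and (A5). The points at which (A5) should hold are not specified. It cannot hold on all of $\R^n$, since $\x f$ vanishes somewhere. In our counterexamples it holds at all feasible points, near the optimizer, and along the trajectories exhibited.

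Under Assumptions \ref{convex} and \ref{licq}, the KKT conditions
\begin{equation}\label{kkt}
\x L=0,\quad \lambda\ge0,\quad G\le0,\quad G_d\lambda=0
\end{equation}
have exactly one solution $(x\st(t),\lambda\st(t))$ at each time. Moreover,
\[
N(t)=\begin{bmatrix}\x G(x\st(t),t)\\ G_d(x\st(t),t)\end{bmatrix}
\]
is injective. Indeed, if $N(t)d=0$, the lower block forces $d_i=0$ for the inactive constraints, and the upper block then forces $d=0$.

\begin{definition}\label{regular}
Problem \eqref{problem} is regular on an interval $\T$ if there is $b>0$ such that, for all $t\in\T$ and $d\in\R^m$,
\[
\one^\top\lambda\st(t)\le b,\qquad \|d\|\le b\,\|N(t)d\|,
\]
and $\x g_i$, $\xx g_i$, $\xx f$ have norm at most $b$ on $B(x\st(t),1)$.
\end{definition}

\begin{lemma}\label{compact}
Under Assumptions \ref{convex} and \ref{licq}, $(x\st,\lambda\st)$ is continuous and \eqref{problem} is regular on every compact interval.
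\end{lemma}

Lemma \ref{compact} is proved in Appendix \ref{appA}. All our estimates come from one inequality. Fix $t$ and $\lambda,\lambda'\ge0$. Strong convexity gives
\[
L(x',\lambda)\ge L(x,\lambda)+\x L(x,\lambda)^\top(x'-x)+\tfrac\mu2\|x-x'\|^2 .
\]
Adding the same inequality with $(x,\lambda)$ and $(x',\lambda')$ exchanged, we get
\begin{align}
\mu\|x-x'\|^2\le{}&(x-x')^\top\big(\x L(x,\lambda)-\x L(x',\lambda')\big)\nonumber\\
&-(\lambda-\lambda')^\top\big(G(x)-G(x')\big).\label{mono}
\end{align}

To measure the distance from optimality, we add a scalar slack $s$ and let $z=(x,\lambda,s)$ range over
\[
\Omega(t)=\{z:\lambda\ge0,\ s\ge0,\ G(x,t)\le s\one\}.
\]
Let $\Omega^\circ(t)$ be the subset where all these inequalities are strict, and put $z\st(t)=(x\st(t),\lambda\st(t),0)$. Define the residual $R=(r,w,s)$ and its size $V$ by
\begin{equation}\label{V}
r=\x L,\quad w_i=\lambda_i(s-g_i),\quad V=\|r\|+\one^\top w+s .
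\end{equation}
On $\Omega(t)$ we have $w\ge0$, so every term of $V$ is nonnegative.

\begin{lemma}\label{error}
Let Assumptions \ref{convex} and \ref{licq} hold, and let \eqref{problem} be regular on $\T$. For $t\in\T$ and $z\in\Omega(t)$,
\begin{equation}\label{primal}
\frac\mu2\|x-x\st\|^2+\sum_{i}\lambda_i\big(s+|g_i(x\st,t)|\big)\le\frac{V^2}{2\mu}+(1+b)V .
\end{equation}
Moreover, there are $C>0$ and $\eta\in(0,1]$, independent of $t\in\T$ and $z$, such that
\begin{equation}\label{bound}
V\le\eta\ \Longrightarrow\ \|z-z\st(t)\|\le C\sqrt V .
\end{equation}
\end{lemma}

Lemma \ref{error} is proved in Appendix \ref{appB}. Taking $\T=\{t\}$ shows that $z\st(t)$ is the only zero of $V$ in $\Omega(t)$.

\section{Asymptotic Convergence to the Optimizer Trajectory}
This section has three steps:
\begin{itemize}
\item show that the system of \cite{RMV} does not track the optimizer;
\item correct the system and establish that it has solutions;
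\item prove stability, with $V$ as the Lyapunov function.
\end{itemize}

\subsection{The original system}
The system of \cite[(17)--(20)]{RMV} is
\begin{equation}\label{old}
\begin{gathered}
\dot x=\X_x,\qquad \dot\lambda=[\X_\lambda]_\lambda^+,\\
\X=\tilde J^{-1}(H_{pred}+H_{corr})+H_{aug},
\end{gathered}
\end{equation}
where
\begin{align*}
\tilde J&=\begin{bmatrix}\xx L&\x G\\ \operatorname{diag}(\lambda)\x G^\top&G_d-S\end{bmatrix},\\
H_{pred}&=-\begin{bmatrix}\xt f+\xt G\,\lambda\\ \operatorname{diag}(\lambda)\nabla_tG\end{bmatrix},\quad
H_{corr}=\begin{bmatrix}-\alpha\x L\\ G_d\lambda\end{bmatrix},\\
H_{aug}&=\begin{bmatrix}-(\xx L)^{-1}\x G\\ I_m\end{bmatrix}\x G^\top\x L .
\end{align*}
Here $\alpha>0$, and $S(t)$ is diagonal with positive entries tending to zero. In \cite{RMV}, $S$ is subtracted from the Schur complement of $\xx L$, which is the same as subtracting it from $G_d$.

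\begin{proposition}\label{false}
The problem
\begin{equation}\label{scalar}
\min_{x\in\R}\ \tfrac12(x-1)^2\quad\text{s.t.}\quad x\le0
\end{equation}
satisfies (A1)--(A6) and has optimizer $(x\st,\lambda\st)=(0,1)$. For every $\alpha>0$, every measurable slack $s(t)>0$ tending to zero, and every $u_0>0$, the solution of \eqref{old} from $(-u_0,1+u_0)$ satisfies $x(t)\to-\infty$. Hence \cite[Theorem 1]{RMV} is false.
\end{proposition}

\begin{proof}
The assumptions hold because $\xx L=\x g=\lambda\st=1$, the point $x=-1$ is strictly feasible, and $\x f\ne0$ for $x<1$. At a point $(x,\lambda)=(-u,1+u)$ with $u>0$, we have $\x L=0$ and $H_{pred}=H_{aug}=0$, and the projection is inactive. Thus \eqref{old} reads
\[
\begin{bmatrix}1&1\\1+u&-u-s\end{bmatrix}
\begin{bmatrix}\dot x\\ \dot\lambda\end{bmatrix}
=\begin{bmatrix}0\\-u(1+u)\end{bmatrix}.
\]
The determinant is $-(1+2u+s)<-1$, so the field is locally Lipschitz in the state near this half-line. The solution is $(-u(t),1+u(t))$, where
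\[
\dot u=\frac{u(1+u)}{1+2u+s(t)},\qquad u(0)=u_0 .
\]
Since $u/(2+s)\le\dot u\le u$ and $s\to0$, the function $u$ exists for all $t\ge0$ and tends to infinity.
\end{proof}

The proof in \cite{RMV} shows that $\|\x L\|$ decays, and then uses \cite[Lemma 4]{RMV}, which says that $\x L$ vanishes only at the optimizer. That lemma is false: for \emph{every} $\lambda\ge0$, the minimizer of $L(\cdot,\lambda,t)$ is a zero of $\x L$. The fixed-time system of \cite{RMV} agrees with \eqref{old} where $\x L=0$, so the same trajectory also refutes the convergence claim of \cite[Proposition 1]{RMV}.

The divergence comes from the sign of $G_d\lambda$ in $H_{corr}$, but reversing this sign is not enough. The following three examples are valid whatever coefficient multiplies that term.

\begin{example}[A prescribed slack]\label{exslack}
Let $f=\frac12(x-c)^2$ and $g=x$, with $c(t)=2+\sin t$. Then (A1)--(A6) hold and the optimizer is $(0,c(t))$. There $H_{corr}=H_{aug}=0$, so $\X_x+\X_\lambda=\dot c$ and $c\X_x=s\X_\lambda$. Hence $\X_x=s\dot c/(c+s)\ne0$ for almost all $t$. The solution that starts at the optimizer leaves it.
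\end{example}

\begin{example}[A zero multiplier]\label{exzero}
Let $f=\frac12(x_1-1)^2+\frac12(x_2+\cos t)^2$, $g_1=x_1$, $g_2=x_2$ and $S=e^{-t}I_2$. The curve $x=(0,-\cos t)$, $\lambda=(1,0)$ starts at the optimizer. Along it, $H_{corr}=H_{aug}=0$ and $\tilde J(\dot x,\dot\lambda)=H_{pred}$. It therefore satisfies \eqref{old} except at the isolated times where $-\cos t=e^{-t}$ and $\tilde J$ is singular. Yet $g_2$ reaches $1$ in every period.
\end{example}

\begin{example}[Independence at almost all times]\label{exjump}
Let $f=\frac12(x_1-1)^2+\frac12x_2^2$, $g_1=x_1+\sin t$ and $g_2=x_1-\sin t$. Then (A1), (A2), (A4) and (A5) hold. The multiplier is $(1+\sin t,0)$ when $\sin t>0$ and $(0,1-\sin t)$ when $\sin t<0$. It jumps by $\sqrt2$ at every multiple of $\pi$, so no continuous curve converges to it. Thus no choice of dynamics yields the theorem under these four assumptions alone. This is why Assumption \ref{licq} is imposed at every time.
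\end{example}

\subsection{The corrected system}
Let $\varphi:[0,\infty)\to[0,\infty)$ be continuous and vanish exactly at $0$. Define the gain $a=\varphi(V)/V$ for $V>0$, and $a=0$ for $V=0$. The choice $\varphi(v)=\alpha v$ gives the constant gain $\alpha$. With $S=sI_m$ in $\tilde J$, the corrected system is
\begin{equation}\label{new}
\begin{gathered}
\tilde J\begin{bmatrix}\dot x\\ \dot\lambda\end{bmatrix}
=H_{pred}-a\begin{bmatrix}\x L\\ G_d\lambda\end{bmatrix},\\
\dot s=-as,\qquad z(t)\in\Omega(t).
\end{gathered}
\end{equation}
The slack now vanishes at the optimizer, which removes the defect in Example \ref{exslack}. The state constraint replaces the projection and excludes the curve in Example \ref{exzero}.

By the chain rule, the first block row of \eqref{new} says that $\dot r=-ar$. Also,
\begin{align*}
&\dot w_i+aw_i=\lambda_i(\dot s+as)\\
&\quad-\big[\lambda_i\x g_i^\top\dot x+(g_i-s)\dot\lambda_i+\lambda_i\nabla_tg_i+a\lambda_ig_i\big],
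\end{align*}
and the second block row says that the bracket vanishes. The differential equations in \eqref{new} are therefore equivalent to
\begin{equation}\label{identity}
\dot R=-aR .
\end{equation}
Consequently $v(t)=V(z(t),t)$ satisfies $\dot v=-\varphi(v)$ along every solution. Put
\[
v_0=v(t_0),\qquad \tau(v_0)=\int_0^{v_0}\frac{du}{\varphi(u)}\in[0,\infty].
\]
Separation of variables gives $\int_{v(t)}^{v_0}du/\varphi(u)=t-t_0$ before the time $T=t_0+\tau(v_0)$, and $v(t)=0$ from then on. So $v(t)$ decreases to zero and depends continuously on $v_0$. If $v_0>0$, then \eqref{identity} gives
\begin{equation}\label{ray}
R(t)=\frac{v(t)}{v_0}R(t_0).
\end{equation}

We shall need \emph{one} of the following two conditions:
\begin{itemize}
\item[(a)] $\tau(1)<\infty$, as for $\varphi(v)=\alpha\sqrt v$;
\item[(b)] problem \eqref{problem} is regular on $[0,\infty)$.
\end{itemize}
Condition (a) is a choice of gain and does not restrict the problem. Condition (b) allows any $\varphi$. Let $\T_0=[t_0,t_0+\tau(1)]$ in case (a) and $\T_0=[t_0,\infty)$ in case (b). In view of Lemma \ref{compact}, the problem is regular on $\T_0$ in both cases.

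\begin{lemma}\label{exist}
Under Assumptions \ref{convex} and \ref{licq}, $z\st$ solves \eqref{new}, and a solution on $[t_0,\infty)$ starts from every point of $\Omega^\circ(t_0)$. If (a) or (b) holds, one also starts from every point of $\Omega(t_0)$ sufficiently near $z\st(t_0)$.
\end{lemma}

Lemma \ref{exist} is proved in Appendix \ref{appC}. Its first part admits any $x_0\in\R^n$ and $\lambda_0>0$, with $s_0>\max\{0,\max_i g_i(x_0,t_0)\}$. Its second part admits every $(x_0,\lambda_0)$ near the optimizer with $\lambda_0\ge0$, with $s_0$ equal to this maximum.

\subsection{Stability Analysis}
\begin{theorem}\label{main}
Let Assumptions \ref{convex} and \ref{licq} hold, together with (a) or (b). Then the solution $z\st=(x\st,\lambda\st,0)$ of \eqref{new} is locally asymptotically stable, and $\|z(t)-z\st(t)\|\to0$ along every solution on $[t_0,\infty)$. In case (b) with constant gain $\alpha$, this error is $O(e^{-\alpha t/2})$.
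\end{theorem}

\begin{proof}
Solutions exist by Lemma \ref{exist}, and $v$ decreases to zero along each of them by \eqref{identity}. Take $C$ and $\eta$ from Lemma \ref{error} for the interval $\T_0$. If $v_0\le\eta$, then
\[
\|z(t)-z\st(t)\|\le C\sqrt{v(t)}\le C\sqrt{v_0}\qquad\text{for all }t\ge t_0 .
\]
On $\T_0$ this is \eqref{bound}, and beyond $\T_0$ we have $v(t)=0$ and so $z(t)=z\st(t)$. Stability follows, because $V(\cdot,t_0)$ is continuous and vanishes at $z\st(t_0)$.

Now let $v_0$ be arbitrary. In case (a), $v$ vanishes after a finite time, and then $z=z\st$. In case (b), eventually $v\le\eta$, and then $\|z-z\st\|\le C\sqrt v\to0$. For the constant gain, $v(t)=v_0e^{-\alpha(t-t_0)}$.
\end{proof}

Strict complementarity was not used, so constraints may switch between active and inactive any number of times.

\begin{remark}
For the constant gain, (b) cannot be omitted. Take $f=\frac12(x-1)^2$, $g=e^{-\alpha t}x$ and $t_0=0$, so that $x\st=0$, and put $\nu=e^{-\alpha t}\lambda$. Along a solution, $r=x-1+\nu$ and $w=\nu(s_0-x)$ tend to zero. If $s_0>0$, this is incompatible with $x\to0$.
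\end{remark}

\section{Fixed-Time Convergence to the Optimizer Trajectory}
To bound the settling time independently of the initial state, we use the two-power law of \cite{Polyakov} with the parameters of \cite{RMV}:
\begin{equation}\label{gain}
\varphi(v)=c_1v^{1-\gamma_1}+c_2v^{1-\gamma_2},
\end{equation}
where $c_1,c_2>0$, $0<\gamma_1<1$ and $\gamma_2<0$. This gives the bound announced in \cite[Proposition 1]{RMV}.

\begin{proposition}
Under Assumptions \ref{convex} and \ref{licq}, the solution $z\st$ of \eqref{new} with \eqref{gain} is locally asymptotically stable. Every solution satisfies $z(t)=z\st(t)$ for $t\ge t_0+T_{\max}$, where
\[
T_{\max}=\frac{2^{\gamma_1/2}}{c_1\gamma_1}-\frac{2^{\gamma_2/2}}{c_2\gamma_2}.
\]
\end{proposition}

\begin{proof}
For every $v_0$,
\[
\tau(v_0)\le\int_0^{\sqrt2}\frac{u^{\gamma_1-1}}{c_1}\,du+\int_{\sqrt2}^\infty\frac{u^{\gamma_2-1}}{c_2}\,du=T_{\max}.
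\]
Hence (a) holds, Theorem \ref{main} applies, and $v(t)=0$ for $t\ge t_0+T_{\max}$.
\end{proof}

\subsection{A Closed-Form Example}
Let $f=\frac12(x-c(t))^2$ and $g=x$, with $c$ bounded and continuously differentiable. Then $r=x-c+\lambda$ and $w=\lambda(s-x)$, so the solution of \eqref{new} is
\[
\lambda=\tfrac12\big(p+\sqrt{p^2+4w}\big),\quad x=c+r-\lambda,\quad p=c+r-s,
\]
with $r,w,s$ given by \eqref{ray}. It approaches the optimizer $(\min\{c,0\},\max\{c,0\})$. The choice $c=1$ is problem \eqref{scalar}, and $c=-\cos t$ is the switching coordinate of Example \ref{exzero}. For $c=0$, a constant gain and $w(t_0)>0$, we get $\lambda/\sqrt w\to1$. The exponent $\alpha/2$ in Theorem \ref{main} is therefore sharp.

\section{Discussions and Future Work}
The stability theorem of \cite{RMV} fails because stationarity of the Lagrangian does not imply optimality. Once the dynamics shrink the whole KKT residual, asymptotic and fixed-time tracking follow from \eqref{identity} and \eqref{mono}. These results concern the corrected system \eqref{new}, and far from the optimizer we prove existence only from interior initial states. From such states and with a constant gain, \eqref{new} remains an ordinary differential equation for all time. On the boundary of $\Omega(t)$, and in particular after a finite settling time, $\tilde J$ can be singular when a constraint switches, and the state constraint selects the continuation. A discretization that handles these instants remains to be developed.

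\appendices
\section{Proof of Lemma \ref{compact}}\label{appA}
\begin{proof}
Fix $t_1\ge0$. By Assumption \ref{licq}, some direction has inner product $-1$ with every active gradient at $x\st(t_1)$. A short step in this direction gives $\hat x$ and $\kappa>0$ with $G(\hat x,t)\le-\kappa\one$ for $t$ near $t_1$. Applying \eqref{mono} to $(x\st(t),\lambda\st(t))$ and $(\hat x,0)$ gives
\[
\mu\|x\st-\hat x\|^2+\kappa\one^\top\lambda\st\le\|\x f(\hat x,t)\|\,\|x\st-\hat x\| .
\]
So $(x\st,\lambda\st)$ is bounded near $t_1$. Each of its limit points as $t\to t_1$ satisfies \eqref{kkt} at $t_1$, and uniqueness gives continuity. Then $N(t)$ is continuous and injective, and the bounds in Definition \ref{regular} follow by compactness.
\end{proof}

\section{Proof of Lemma \ref{error}}\label{appB}
\begin{proof}
Suppress $t$, and put $e=x-x\st$ and $d=\lambda-\lambda\st$. By \eqref{mono} and \eqref{kkt},
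\[
\mu\|e\|^2\le r^\top e+(\lambda\st)^\top G(x)-\lambda^\top G(x)+\lambda^\top G(x\st).
\]
Here $(\lambda\st)^\top G(x)\le bs$ and $-\lambda^\top G(x)=\one^\top w-s\one^\top\lambda$. Together with $r^\top e\le\frac\mu2\|e\|^2+V^2/(2\mu)$, this proves \eqref{primal}.

Let $V$ be small. The constants below depend only on $\mu$, $b$ and $m$. By \eqref{primal}, $\|e\|=O(\sqrt V)$, so $x\in B(x\st,1)$. The two blocks of $Nd$ are
\begin{align*}
\x G(x\st)d&=\x L(x\st,\lambda)=r+O\big((1+\|\lambda\|)\|e\|\big),\\
G_d(x\st)d&=G_d(x\st)\lambda=O(V),
\end{align*}
by the Hessian bounds and by \eqref{primal}, respectively. Since $\|\lambda\|\le b+\|d\|$, there is a constant $C_1$ with
\[
\|d\|\le b\|Nd\|\le C_1(1+\|d\|)\sqrt V .
\]
If $C_1\sqrt V\le\frac12$, then $\|d\|\le2C_1\sqrt V$. Finally $s\le V$, and \eqref{bound} follows.
\end{proof}

\section{Proof of Lemma \ref{exist}}\label{appC}
Lipschitz dependence of KKT points on parameters is classical \cite{Robinson,Subotic}. Step 1 derives the form we need from \eqref{mono}.

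\begin{proof}
\emph{Step 1: the residual determines the state.}
Let the problem be regular on $\T$, and write $y=s\one-G(x,t)\ge0$. By \eqref{bound} and Definition \ref{regular}, there is $\eta'\in(0,1]$ such that, for $t\in\T$ and $z\in\Omega(t)$ with $V\le\eta'$, we have $\|z-z\st(t)\|<1$ and
\begin{equation}\label{near}
\left\|\begin{bmatrix}\x G(x,t)\\-\operatorname{diag}(y)\end{bmatrix}-N(t)\right\|\le\frac1{2b}.
\end{equation}
Take two such pairs $(z,t)$ and $(z',t')$, with times in a fixed compact subinterval of $\T$. They range over a bounded set, on which $G$ and $\x L$ are Lipschitz. Let $\Delta$ denote the unprimed value minus the primed value, and put
\[
h=|\Delta t|+\|\Delta r\|+|\Delta s|+\textstyle\sum_i|\Delta\sqrt{w_i}| .
\]
The quantities
\begin{align*}
\x G(x,t)\Delta\lambda&=\Delta r+\x L(x',\lambda',t')-\x L(x,\lambda',t),\\
y_i\Delta\lambda_i&=\Delta w_i-\lambda_i'\Delta y_i
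\end{align*}
are $O(h+\|\Delta x\|)$. By \eqref{near}, so is $\Delta\lambda$. Since $G(x,t)-G(x',t)=-\Delta y+O(h)$, inequality \eqref{mono} at time $t$ gives
\[
\mu\|\Delta x\|^2\le\Delta\lambda^\top\Delta y+O\big(h^2+h\|\Delta x\|\big).
\]
By the arithmetic-geometric mean inequality,
\[
\Delta\lambda_i\Delta y_i=w_i+w_i'-\lambda_iy_i'-\lambda_i'y_i\le(\Delta\sqrt{w_i})^2 .
\]
Thus $\Delta\lambda^\top\Delta y\le h^2$. It follows that $\|\Delta x\|=O(h)$, and hence
\begin{equation}\label{lip}
\|\Delta z\|=O(h).
\end{equation}

The functions $v$ and $\sqrt v$ are monotone, continuous, and $C^1$ except possibly at $T$, so they are locally absolutely continuous. Consider any curve $z(t)\in\Omega(t)$ on a subinterval of $\T$, with $V\le\eta'$, whose residual is zero or is given by \eqref{ray}. By \eqref{lip} it is locally absolutely continuous, and by \eqref{identity} it solves \eqref{new}. In particular, $z\st$ is a solution on every compact interval.

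\emph{Step 2: interior initial states.}
On $\Omega^\circ(t)$, divide row $n+i$ of $\tilde J$ by $-\lambda_i$ for each $i$. The symmetric part of the result is block diagonal with blocks $\xx L$ and $\operatorname{diag}(y_i/\lambda_i)$, and so is positive definite. Hence $\tilde J$ is invertible, and \eqref{new} is an ordinary differential equation with continuous right-hand side on $D=\{(z,t):z\in\Omega^\circ(t)\}$.

Peano's theorem gives a maximal solution in $D$ on an interval $[t_0,t_1)$, and $t_1\le T$ because $V>0$ on $D$. Suppose $t_1<T$. By \eqref{ray}, $s$ and all $w_i$ are bounded below by positive constants. By \eqref{primal} on $[t_0,t_1]$, $x$ and $\lambda$ are then bounded. The solution thus stays in a compact subset of $D$, which contradicts maximality. So $t_1=T$.

If $T<\infty$, set $z=z\st$ on $[T,\infty)$. Step 1 with $\T=[t_0,T+1]$ shows that the resulting curve is a solution near $T$, and hence on $[t_0,\infty)$.

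\emph{Step 3: boundary initial states.}
Assume (a) or (b), and take $\eta'$ from Step 1 for $\T_0$. Let $z_0\in\Omega(t_0)$ satisfy $0<V(z_0,t_0)<\eta'$. The points $z_0+(0,\one,1)/k$ lie in $\Omega^\circ(t_0)$ and have $V<\eta'$ for large $k$. Let $z^k$ be solutions from these points. At each $t\in\T_0$ their residuals converge by \eqref{ray}, so $z^k(t)$ is a Cauchy sequence by \eqref{lip}. The limit curve starts at $z_0$, lies in $\Omega(t)$ and satisfies \eqref{ray}. By Step 1 it is a solution on $\T_0$. In case (a) it equals $z\st$ at the end of $\T_0$, and we continue it by $z\st$.
\end{proof}

\end{document}
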